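\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{prop}{Proposition}
\newtheorem{theo}{Theorem}
\newtheorem{coro}{Corollary}
\newtheorem{exmp}{Example}[section]

\title{A Single-Threshold Proof for the\\ Stackelberg Game Model of Flocking}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wang, Moharrami and Liu classified the pure strategy subgame perfect equilibria (SPEs) of a two-agent Stackelberg game in which the agents choose arrival times, compete for the better of two territories, and share a risk if they arrive close together. Their argument handles continuous and discrete time separately, one parameter regime at a time. We derive both classifications from one observation: the follower's net cost of overtaking the leader increases strictly with how early the leader arrives. This leaves the leader two candidate choices, and the equilibria follow by substitution. We make explicit two conventions that the original statements need, namely an infinitesimally earlier reply off the equilibrium path in continuous time, and a tie rule for the uniqueness claims in discrete time. We also correct one misprinted bound and describe all discrete-time SPEs without the tie rule.
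\end{abstract}

\section{Introduction}

Members of a group are often rivals as well. A migrating bird is safer in company, but it obtains a better breeding territory by arriving before its companions. Its choice of arrival time must balance these two interests.

Kokko \cite{kokko} modeled the competitive side of this choice as a sequential game. Wang, DuBay and Liu \cite{strict} added a risk that is shared by agents arriving at the same instant, and Wang and Liu \cite{route} later added a choice of route. Wang, Moharrami and Liu \cite{wml} let two agents share the risk whenever they arrive within one time unit of each other. Their main results are two classifications of pure strategy subgame perfect equilibria (SPEs), with three types in continuous time \cite[Theorem~1]{wml} and five in discrete time \cite[Theorem~2]{wml}. The proofs in \cite{wml}, which are the only ones we know of, divide the parameters into seven regimes and analyze the agents' incentives in each.

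This paper proves both classifications with a single incentive argument that does not depend on the regime. We take from \cite{wml} the follower's three candidate replies, the idea of a tipping point at which the follower gives up, and the comparison with the leader's payoff at the cost-minimizing time. Weighing the cheapest deterring action against accommodation is also a classical idea in the theory of entry barriers \cite{dixit}. Our contribution is to write the follower's whole decision as one inequality $G(x)\ge a$, with a strictly increasing function $G$ given by the same formula in both games. The regimes then appear only in solving this inequality. No result from earlier work is used.

The statements in \cite{wml} are not correct if read literally, and we prove them with three clarifications. In continuous time we allow the follower, off the equilibrium path, the infinitesimally earlier reply used in \cite{wml}. In discrete time we state the tie rule that the proof in \cite{wml} applies implicitly. Finally, a bound printed as $\sqrt{r/2}\,\beta_2+1$ must be $\sqrt{r\beta_2/2}+1$. The Appendix shows that each clarification is necessary. None of them excludes any parameter value.

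Section~\ref{sec:model} sets up the game and gives the common argument. Sections~\ref{sec:cont} and~\ref{sec:disc} deduce the continuous-time and discrete-time classifications. Section~\ref{sec:discussion} compares the two games and the two proofs, and Section~\ref{sec:conclusion} concludes.

\section{Game Model and Preliminaries}\label{sec:model}

The model is that of \cite{wml}. Two agents have strengths $\beta_1>\beta_2>0$, and two territories have values $E_1>E_2>0$. We write $\Delta=E_1-E_2$. Agent $i$ picks an arrival time $t_i$, which lies in $\mathbb R$ in the continuous-time game and in $t_o+\mathbb Z$ in the discrete-time game. Here $t_o$ is the time at which travel is cheapest.

\subsection{Assumptions}

\noindent (1) Agent 1 commits to $t_1$. Agent 2 observes it and then commits to $t_2$.

\noindent (2) Agent 2 receives $E_1$ if $t_2<t_1$, and otherwise Agent 1 does. The other agent receives $E_2$.

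\noindent (3) The agents form a \emph{flock} if $|t_1-t_2|\le 1$.

\subsection{The utility function}

Let $e_i$ be the value of agent $i$'s territory and let $r>0$. Then
\[
u_i=e_i-\frac{(t_i-t_o)^2}{\beta_i}-
\begin{cases} r/2 & \text{in a flock},\\ r & \text{otherwise}.\end{cases}
\]
We measure time backwards from $t_o$ and rescale the parameters:
\begin{gather*}
x=t_o-t_1,\qquad y=t_o-t_2,\\
a=\beta_2\Delta,\qquad b=\beta_2 r/2,\qquad w=1+\sqrt b .
\end{gather*}
Let $I=1$ if Agent 2 arrives strictly first, and $I=0$ otherwise. When $I=0$ we say that Agent 2 \emph{concedes}. Let $S=0$ in a flock and $S=1$ otherwise. Agent 2 minimizes the loss $\ell=\beta_2(E_2-r/2-u_2)$ and Agent 1 maximizes the gain $v=u_1-(E_2-r/2)$. Explicitly,
\begin{align}
\ell&=y^2-aI+bS, \label{eq:loss}\\
v&=\Delta(1-I)-x^2/\beta_1-(r/2)S. \label{eq:gain}
\end{align}

\subsection{The solution concept}

A \emph{reply rule} selects a best reply of Agent 2 to each $t_1$. An SPE consists of a reply rule and a choice of $t_1$ that is optimal against it. As in \cite{wml}, all strategies are pure and an SPE is identified with its outcome $(t_1,t_2)$.

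\emph{Continuous-time convention.} Agent 2 has an extra reply $t_{1-}$, whose payoffs are the limits as $t_2\uparrow t_1$. It has $y=x$, $I=1$ and $S=0$. An SPE is counted only if its outcome is a pair of real times, so that $t_{1-}$ is used only off the path.

\emph{Discrete-time tie rule.} Agent 2 concedes whenever some best reply concedes, and does so in a flock whenever some best reply concedes in a flock. This rule is imposed only in Theorem~\ref{thm:disc}.

\subsection{A threshold common to both games}

Put $\delta=0$ in continuous time and $\delta=1$ in discrete time, and write $z_+=\max\{z,0\}$. For $x\ge0$ we name three replies. In continuous time the first of them is $t_{1-}$.
\begin{center}
\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|c|}
\hline
Reply & $y$ & $\ell$ & $v+x^2/\beta_1$\\ \hline
overtake & $x+\delta$ & $(x+\delta)^2-a$ & $0$\\
trail & $(x-1)_+$ & $(x-1)_+^2$ & $\Delta$\\
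separate ($x>1$) & $0$ & $b$ & $\Delta-r/2$\\ \hline
\end{tabular}
\end{center}
Define $G(x)=(x+\delta)^2-\min\{(x-1)_+^2,\,b\}$ for $x\ge 0$, that is,
\begin{equation}\label{eq:G}
G(x)=\begin{cases}
(x+\delta)^2, & 0\le x\le 1,\\
(1+\delta)(2x+\delta-1), & 1\le x\le w,\\
(x+\delta)^2-b, & x\ge w.
\end{cases}
\end{equation}
This function is continuous, strictly increasing and unbounded. Let $x^*$ be the least $x\ge0$ with $G(x)\ge a$, where $x$ ranges over the integers in discrete time.

\begin{prop}\label{prop:main}
In both games, reply rules exist and the following hold.

(a) The best concession to $x\ge0$ is to trail if $x<w$, to separate if $x>w$, and either if $x=w$.

(b) The set $C$ of choices $x$ to which a reply rule concedes is $\{x\ge x^*\}$ or $\{x>x^*\}$. The first is always possible, and the second is possible exactly when $G(x^*)=a$. The rule overtakes every $x\ge0$ outside $C$.

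(c) Against a reply rule, only $0$ and $\min C$ can be optimal for Agent 1. If $k=\min C$ exists and yields gain $V$, then the set of optimal choices is $\{k\}$, $\{0,k\}$ or $\{0\}$ according as $V>0$, $V=0$ or $V<0$.
\end{prop}

\begin{proof}
Let $x<0$ and $y_0=\min\{x+1,0\}$. By \eqref{eq:loss}, a reply in a flock has $\ell\ge y_0^2-aI$, and any other reply has $\ell\ge b-aI$. The reply $y_0$ has loss $y_0^2-a$, and the reply $0$ has loss at most $b-a$. So one of these two is a best reply, and no concession is.

Now let $x\ge0$. Overtaking is the unique best reply with $I=1$, since it has the least $y^2$ and stays in the flock. Trailing is the unique best concession in a flock, since $(x-1)_+$ is the point of $[x-1,x]$ nearest to $0$. Any other concession has loss $y^2+b\ge b$, with equality only for separating. (For $x\le1$ separating is unavailable, but trailing then has loss $0<b$.) This gives (a), and shows that the best concession has loss $\min\{(x-1)_+^2,b\}$. The loss of overtaking minus that of the best concession is therefore $G(x)-a$. Since $G$ is strictly increasing, (b) follows.

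On $C$ the gain \eqref{eq:gain} is strictly decreasing in $x$, because $x^2$ increases and, by (a), $S$ never decreases. Outside $C$ we have $v\le-x^2/\beta_1$, which is negative for $x\ne0$. Finally, $x=0$ yields $v=0$ if $0\notin C$. If instead $0\in C$, then $k=0$ and $V=\Delta>0$. This gives (c).
\end{proof}

\section{The Continuous-time Game}\label{sec:cont}

The classification involves two conditions, each saying that deterring Agent 2 is worth its cost:
\begin{align}
4\Delta\beta_1&\ge(\Delta\beta_2+1)^2, \tag{A}\label{eq:A}\\
(\Delta-\tfrac r2)\beta_1&\ge(\Delta+\tfrac r2)\beta_2. \tag{B}\label{eq:B}
\end{align}

\begin{theo}[{\cite[Theorem 1]{wml}}]\label{thm:cont}
Under the continuous-time convention, every SPE is of one of three types.\\
\textbf{Type 1} (flock): $\mathbf t_1^*=(t_o-\sqrt{\Delta\beta_2},\ t_o)$.\\
\textbf{Type 2} (no flock): $\mathbf t_2^*=\big(t_o-\sqrt{(\Delta+\frac r2)\beta_2},\ t_o\big)$.\\
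\textbf{Type 3} (flock): $\mathbf t_3^*=\big(t_o-\frac{\Delta\beta_2+1}{2},\ t_o-\frac{\Delta\beta_2-1}{2}\big)$.\\
They occur as follows.\\
(1) For $\Delta\beta_2\le1$, the only SPE is $\mathbf t_1^*$.\\
(2) For $\Delta\beta_2>1$:
\begin{enumerate}
\item If $\Delta\beta_2<\sqrt{2r\beta_2}+1$, the only SPE is $\mathbf t_3^*$ when \eqref{eq:A} holds, and there is none otherwise.
\item If $\Delta\beta_2>\sqrt{2r\beta_2}+1$, the only SPE is $\mathbf t_2^*$ when \eqref{eq:B} holds, and there is none otherwise.
\item If $\Delta\beta_2=\sqrt{2r\beta_2}+1$, then $\mathbf t_3^*$ is an SPE exactly when \eqref{eq:A} holds, $\mathbf t_2^*$ is one exactly when \eqref{eq:B} holds, and there are no others.
\end{enumerate}
\end{theo}

\begin{proof}
Here $G(0)=0<a$, so $x^*>0$ and $G(x^*)=a$. The choice $x=0$ is answered by $t_{1-}$ and is not counted, and the set $\{x>x^*\}$ has no minimum. By Proposition~\ref{prop:main}, the SPEs are therefore exactly the pairs $(x^*,y)$ in which $y$ is a best concession to $x^*$ and $v\ge0$.

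We have $G(1)=1$ and $G(w)=1+2\sqrt b=1+\sqrt{2r\beta_2}$. Solving $G(x^*)=a$ on the three pieces of \eqref{eq:G} and using Proposition~\ref{prop:main}(a) gives all the candidates:
\begin{center}
\small
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{|c|c|c|c|}
\hline
Range & $x^*$ & $y$ & $v$\\ \hline
$a\le1$ & $\sqrt a$ & $0$ & $\Delta-\frac{a}{\beta_1}$\\
$1<a\le G(w)$ & $\frac{a+1}2$ & $\frac{a-1}2$ & $\Delta-\frac{(a+1)^2}{4\beta_1}$\\
$a\ge G(w)$ & $\sqrt{a+b}$ & $0$ & $\Delta-\frac r2-\frac{a+b}{\beta_1}$\\ \hline
\end{tabular}
\end{center}
The rows are $\mathbf t_1^*$, $\mathbf t_3^*$ and $\mathbf t_2^*$. In the first, $v>0$ because $\beta_1>\beta_2$. In the second and third, $v\ge0$ is \eqref{eq:A} and \eqref{eq:B}, respectively.
\end{proof}

\section{The Discrete-time Game}\label{sec:disc}

On the integer grid overtaking is an actual arrival time, so the choice $x=0$ can now be part of an SPE. Define
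\[
k^*=\Big\lceil\min\Big\{\sqrt{(\Delta+\tfrac r2)\beta_2},\ \tfrac{\Delta\beta_2}{4}+1\Big\}\Big\rceil-1 .
\]

\begin{theo}[{\cite[Theorem 2]{wml}, with the bound corrected}]\label{thm:disc}
Under the discrete-time tie rule, every SPE is of one of five types.\\
\textbf{Type 1} (simultaneous arrival): $\mathbf t_1^*=(t_o,t_o)$.\\
\textbf{Type 2} (flock): $\mathbf t_2^*=(t_o-1,t_o)$.\\
\textbf{Type 3} (flock): $\mathbf t_3^*=(t_o-k^*,t_o-k^*+1)$.\\
\textbf{Type 4} (no flock): $\mathbf t_4^*=(t_o-k^*,t_o)$.\\
\textbf{Type 5} (flock, Agent 2 first): $\mathbf t_5^*=(t_o,t_o-1)$.\\
They occur as follows.\\
(1) For $\Delta\beta_2\le1$, the only SPE is $\mathbf t_1^*$.\\
(2) For $1<\Delta\beta_2\le4$, the only SPE is $\mathbf t_2^*$.\\
(3) For $\Delta\beta_2>4$:
\begin{enumerate}
\item If $k^*\le\sqrt{r\beta_2/2}+1$, the set of SPEs is $\{\mathbf t_3^*\}$, $\{\mathbf t_3^*,\mathbf t_5^*\}$ or $\{\mathbf t_5^*\}$ according as $(k^*)^2$ is less than, equal to or greater than $\Delta\beta_1$.
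\item If $k^*>\sqrt{r\beta_2/2}+1$, the set of SPEs is $\{\mathbf t_4^*\}$, $\{\mathbf t_4^*,\mathbf t_5^*\}$ or $\{\mathbf t_5^*\}$ according as $(k^*)^2$ is less than, equal to or greater than $(\Delta-\frac r2)\beta_1$.
\end{enumerate}
\end{theo}

\begin{proof}
By the tie rule, $\min C=x^*$, and Agent 2 trails $x^*$ if $x^*\le w$ and separates otherwise. Here $G(0)=1$, $G(1)=4$, and $G(x)=\max\{4x,(x+1)^2-b\}$ for $x\ge1$. Hence $x^*=0$ for $a\le1$, and $x^*=1$ for $1<a\le4$. For $a>4$,
\[
x^*=\big\lceil\min\{a/4,\ \sqrt{a+b}-1\}\big\rceil=k^*\ge2 .
\]
In the first two cases the gain at $x^*$ is $V=\Delta>0$ and $V=\Delta-1/\beta_1>\Delta-1/\beta_2>0$, respectively. In the third, $x^*$ leads to $\mathbf t_3^*$ with $V=\Delta-(k^*)^2/\beta_1$ if $k^*\le w$, and to $\mathbf t_4^*$ with $V=\Delta-r/2-(k^*)^2/\beta_1$ otherwise, while $x=0$ leads to $\mathbf t_5^*$. Proposition~\ref{prop:main}(c) now gives every claim.
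\end{proof}

The same proposition shows what happens when Agent 2 may break ties freely.

\begin{coro}\label{cor:ties}
In the discrete-time game without the tie rule, let $k=x^*$, and also allow $k=x^*+1$ if $G(x^*)=a$. Let $y$ be a best concession to $k$, and let $V$ be Agent 1's gain at $(k,y)$. Then $(t_o-k,t_o-y)$ is an SPE if $V\ge0$, and $(t_o,t_o-1)$ is an SPE if $V\le0$. Every SPE arises in this way. In particular, Theorem~\ref{thm:disc} holds without the tie rule whenever $G(x^*)\ne a$ and $x^*\ne w$.
\end{coro}

\begin{proof}
By Proposition~\ref{prop:main}(b), these pairs $(k,y)$ are exactly the possible values of $\min C$ and the reply to it. Apply Proposition~\ref{prop:main}(c). If $G(x^*)\ne a$ and $x^*\ne w$, there is only one such pair.
\end{proof}

\begin{exmp}\label{ex}
Take $r=2$, $\beta_1=4.5$ and $\beta_2=4$, the parameters of the example in \cite{wml}. Theorems~\ref{thm:cont} and~\ref{thm:disc} give the following SPE types, so every listed type occurs.
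\begin{center}
\upshape\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|c|c|c|}
\hline
$\Delta$ & $1/8$ & $1/3$ & $3/2$ & $4$ & $20$\\ \hline
continuous time & 1 & 3 & none & none & 2\\
discrete time & 1 & 2 & 3 & 5 & 4\\ \hline
\end{tabular}
\end{center}
\end{exmp}

\section{Discussion}\label{sec:discussion}

The proofs in \cite{wml} begin by fixing a parameter regime. Within it they locate a tipping point, determine Agent 2's reply, and examine Agent 1's deviations. This is done for four regimes in continuous time and three in discrete time. Here those steps are carried out once, in Proposition~\ref{prop:main}, for all parameters and all deviations, including arrivals after $t_o$. The boundary regime (2)3) of Theorem~\ref{thm:cont} needs no separate argument, since it is the value of $a$ at which two rows of the table overlap.

The function $G$ also explains the constants in the two theorems. The cutoffs $1$ and $1+\sqrt{2r\beta_2}$ for $\Delta\beta_2$ in continuous time are $G(1)$ and $G(w)$. The cutoffs $1$ and $4$ in discrete time are $G(0)$ and $G(1)$. Simultaneous arrival requires $G(0)\ge a$, which is possible only when $\delta=1$. When deterrence has negative gain, Agent 1 stays at $t_o$ and is overtaken. This is Type 5 in discrete time and nonexistence in continuous time, a parallel already noted in \cite{wml}.

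\section{Conclusion}\label{sec:conclusion}

With the two conventions stated and one bound corrected, both classifications of \cite{wml} follow from the monotonicity of one function. Agent 1 either arrives just early enough to deter overtaking or arrives at $t_o$, and the sign of one number decides between the two. The argument is specific to two agents, and we make no claim about larger flocks.

\appendix

We show that the statements of \cite{wml} fail without each of the three clarifications. The proofs above do not depend on this appendix.

\emph{The extra reply.} Suppose that only real times are allowed, and let $x=0$. Every reply has $\ell>-a$, while $\ell\to-a$ as $y\downarrow0$. So Agent 2 has no best reply in this subgame, and the continuous-time game has no SPE in the textbook sense for any parameters. The convention has a direct interpretation. Given an SPE of Theorem~\ref{thm:cont} and $\varepsilon>0$, replace each use of $t_{1-}$ by $t_1-\eta$, with $\eta\in(0,1]$ small and depending on $t_1$. Agent 1's utilities are unchanged. Agent 2's reply is still optimal on the path, and is within $\varepsilon$ of optimal off it.

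\emph{The tie rule.} Let $\Delta\beta_2=1$ in discrete time, so that $x^*=0$ and $G(x^*)=a$. Corollary~\ref{cor:ties} with $k=1$ has $V=\Delta-1/\beta_1>0$. Thus $(t_o-1,t_o)$ is an SPE in addition to $(t_o,t_o)$, and the uniqueness claim in case (1) of \cite[Theorem~2]{wml} fails without the rule.

\emph{The misprinted bound.} Take the parameters of Example~\ref{ex} with $\Delta=4$. Then $k^*=4$, the printed bound is $\sqrt{r/2}\,\beta_2+1=5$, and $(k^*)^2=16<18=\Delta\beta_1$. The printed statement would therefore make $(t_o-4,t_o-3)$ an SPE. But at $x=4$ trailing has loss $9$, whereas separating has loss $b=4$. The correct bound is $w=3$, and the only SPE is $(t_o,t_o-1)$.

\end{document}
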